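# Inverse Game Theory for Linearly Structured Stackelberg Games: How Many Strategies to Success?

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $m$ actions can recover the utility of a logit follower with $n$ actions from his responses to $m$ strategies. In linear security games, three strategies are enough. We ask how far structure can lower this number when the follower's payoffs, up to row shifts, lie in a known linear space. Counting unknowns against equations on every subspace gives a lower bound, which we call the *density*. We determine exactly how far off this count can be. Among structures with $n$ follower actions and any number of leader actions, the least density that forces $s$ strategies equals the least shadow-to-size ratio of an $s$-uniform hypergraph with fewer than $n$ edges. Consequently, for every integer $h\ge1$, the worst structure of density at most $h$ needs
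$$\Theta\Big(\min\Big\{m,\; h+\frac{h\log n}{\log (h+1)}\Big\}\Big)$$
strategies. We also find the least density at which all $m$ strategies are needed. The main tool is a Kruskal–Katona inequality for polynomial families of matrices. The lower bounds for accurate recovery hold against adaptive, randomized learners with unlimited samples.

## 1 Introduction

A platform or a defender can often watch many responses to a policy, but can try only a few different policies. Wu, Shen, Fang and Xu [1] showed that bounded rationality helps such a leader. A quantal response reveals the payoff difference between every pair of follower actions, so $m$ strategies determine the follower's utility in any Stackelberg game. Their algorithm PURE uses the $m$ pure strategies. They also propose adapting it to games with known structure, such as security games, where Haghtalab et al. [2] had shown that three strategies suffice.

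Both numbers agree with a simple count. Each response supplies $n-1$ linear equations. A general game has $m(n-1)$ identifiable parameters, and a linear security game with $n\ge3$ targets has $2n-1$. This suggests that the number of strategies should be the ratio of unknowns to equations. The count must be applied to every subspace of parameters, because many parameters might affect only a few follower actions. We call the largest resulting ratio the *density*. How far can the $m$ strategies of [1] be reduced toward it?

**The Limits of Counting.** In Table 1, the follower either plays rock–paper–scissors with three unknown stakes or stays out.

| | Rock | Paper | Scissors | Stay out |
|---|---|---|---|---|
| **Rock** | $0$ | $\alpha$ | $-\gamma$ | $0$ |
| **Paper** | $-\alpha$ | $0$ | $\beta$ | $0$ |
| **Scissors** | $\gamma$ | $-\beta$ | $0$ | $0$ |

*Table 1: Follower payoffs, up to an additive constant. The density is one, but two strategies are needed.*

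One response gives three equations in three unknowns, and no subspace of parameters is short of equations. Yet no single strategy $(x_R,x_P,x_S)$ works. Adding a multiple of $(x_S,x_R,x_P)$ to $(\alpha,\beta,\gamma)$ leaves the response unchanged. The hidden direction moves with the leader's strategy, so counting on fixed subspaces misses it. We determine how much can be hidden in this way.

**Our Results.** Throughout, the follower is a logit responder with known rationality parameter, and the structure is a known linear space.

- **The exact trade-off (Theorem 1).** With the number of leader actions left free, we find the least density that forces $s$ strategies, for every $s$ and $n$. In particular, density $s/q$ can force $s$ strategies if and only if $n>\binom{s+q-1}{s}$.
- **The worst-case rate (Corollary 1).** For integer $h\ge1$ and density at most $h$, fewer than $h(2+\log_{h+1}n)$ random strategies suffice. Capped at $m$, this is tight up to an absolute constant. Counting is therefore accurate within a constant factor when $n$ is polynomial in $h$. At density one it can be wrong by a factor of about $\frac12\log_2 n$.
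- **When structure saves nothing (Theorem 2).** We find the least density at which all $m$ strategies are needed. It is attained by games in which a shopper cares only about his final basket. With enough baskets, density two already forces all $m$.
- **Realized actions (Theorem 3).** One missing strategy cannot be replaced by adaptivity, randomization or more samples, if the goal is logit distance below order $1/(mn\sqrt{\log mn})$. For deterministic learners we also give a lower bound for finding a good commitment.

## 2 Related Work

**Inverse Game Theory.** Kuleshov and Schrijvers [3] study the recovery of utilities from equilibrium play. Learning a commitment from exact best responses takes exponentially many queries in the worst case [4, 5]. Under quantal response [6], the results of [1, 2] treat general games and security games, and [7] treats Markov games. We consider all linear structures at once and count distinct strategies.

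**Matrix Recovery from Products.** Our learning problem reduces to recovering a matrix in a linear family from one-sided matrix–vector products. Halikias and Townsend [8] give the basic counting bound, and show that it is off by about a factor of two for symmetric matrices. Otto [9] shows that generic queries are as good as any. Amsel et al. [10] give worst-case bounds for approximation in terms of the dimension of the family. Musco and Ramesh [11] characterize two-sided recovery for sparsity patterns within a factor of two. Gallmeier and Otto [12] give one-sided guarantees when each output coordinate has its own parameter subspace. The difficulty here comes from parameters shared between outputs.

**Spaces of Matrices and Shadows.** Density at most one is the condition for full non-commutative rank [13]. Derksen and Makam [14] used exterior multiplication to separate this rank from ordinary rank, and our hypergraph games are restrictions of the same maps. Iterating a lemma of Flanders [15] shows that each generic query shrinks the unresolved dimension by a factor of at most $h/(h+1)$. For a $d$-dimensional family this gives $1+(h+1)\ln d$ strategies, the best general bound that we can extract from published work. Our bound improves it by a factor of order $\log h$ and identifies the exact extremal function.

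Two special cases of our key inequality, Lemma 1, are essentially known. For one query, it is the quadratic bound on the range of a minimal locally linearly dependent space [16, 17]; see also [18]. For alternating multilinear maps, it is the exterior-algebra form [19] of the Kruskal–Katona theorem [20, 21]. To our knowledge the general case is new. Its proof combines Flanders's argument with a recursion of Eckhoff and Wegner [22].

## 3 Problem Formulation

**Game Setup.** We use the model of [1]. The leader (she) commits to $x\in\Delta_m$. The follower (he) has payoffs $V\in[0,1]^{m\times n}$, where $n\ge2$. He plays $j$ with probability $y_j(x)\propto\exp(\lambda(x^\top V)_j)$, for a known $\lambda>0$. A bar denotes subtracting from each row its mean. Then
$$x^\top\bar V=\lambda^{-1}\,\overline{\ln y(x)}. \tag{1}$$
Observing $y(x)$ is thus equivalent to observing $x^\top \bar V$, and only $\bar V$ can be learned. Error is measured by the logit distance of [1],
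$$\Phi(V,\tilde V)=\frac1{mn}\sum_{i}\min_{z\in\mathbb R}\|V_{i,\cdot}-\tilde V_{i,\cdot}-z\mathbf 1\|_1 .$$

**Structured Utilities.** For a linear space $\mathcal M$ of matrices, let $R(\mathcal M)$ be the span of all rows of all its members.

**Definition 1 (Structure and Density).** An $m\times n$ *structure* is a nonzero linear space $\mathcal L$ of $m\times n$ matrices whose rows sum to zero. Its *density* is
$$h(\mathcal L)=\max_{0\ne\mathcal M\subseteq\mathcal L}\frac{\dim\mathcal M}{\dim R(\mathcal M)},$$
where $\mathcal M$ ranges over linear subspaces.

**Learning Problem.** The leader knows $\mathcal L$ and knows that $\bar V\in\mathcal L$. She observes either the mixed responses to her strategies or actions sampled from them.

**Definition 2 (Strategies to Success).** Vectors $x_1,\dots,x_k$ *identify* $\mathcal L$ if the only $D\in\mathcal L$ with $x_t^\top D=0$ for all $t$ is $D=0$. We write $K(\mathcal L)$ for the least number of strategies that identify $\mathcal L$.

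Identifying strategies embed each subspace $\mathcal M$ into $R(\mathcal M)^k$, and the pure strategies always identify. Hence
$$\lceil h(\mathcal L)\rceil\le K(\mathcal L)\le m.$$

We describe examples by spaces of $m\times r$ payoff matrices with $r<n$. To obtain a structure, append $n-r$ zero columns, which serve as outside options, and center the rows. This is an injective linear map on rows, so it preserves dimensions, density and identifying tuples.

## 4 Theoretical Results

### 4.1 Warm-up: Hidden Directions

We first formalize the moving direction of Table 1.

**Definition 3 (Blind Map).** A *blind map of order $k$* is a matrix-valued polynomial map $F$ on $(\mathbb R^m)^k$ such that $x_t^\top F(x_1,\dots,x_k)=0$ for all $t$ and all arguments. We write $\mathcal M_F$ for the span of its values. A blind map of order zero is a single matrix.

**Observation 1.** *The following are equivalent:*

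1. *Some $k$ vectors in $\mathbb R^m$ identify $\mathcal L$.*
2. *Almost every $k$-tuple of strategies identifies $\mathcal L$.*
3. *Every blind map of order $k$ with values in $\mathcal L$ is zero.*

The equivalence of the first two is essentially Otto's result [9]; Appendix A gives the short proof. It follows that $K(\mathcal L)$ uniformly random strategies identify $\mathcal L$ almost surely. It remains to compare $K$ with $h$.

### 4.2 The Exact Trade-off: Learning from Mixed Strategies

The *shadow* $\partial H$ of a family $H$ of $s$-element sets consists of the $(s-1)$-element sets contained in some member of $H$. Let $\partial_s(r)$ be the least size of the shadow of $r$ distinct $s$-element sets, and put
$$\eta_s(n)=\min_{1\le r<n}\frac{\partial_s(r)}{r}.$$
The Kruskal–Katona theorem gives $\partial_s(r)$ explicitly.

**Theorem 1.** *Let $s\ge1$ and $n\ge2$ be integers.*

**(a)** *Every structure with $n$ follower actions and $K(\mathcal L)\ge s$ has $h(\mathcal L)\ge\eta_s(n)$.*

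**(b)** *For a suitable $m$, some $m\times n$ structure has $K(\mathcal L)=s$ and $h(\mathcal L)=\eta_s(n)$. It is identified by $s$ pure strategies.*

**(c)** *For every integer $q\ge1$, we have $\eta_s(n)\le s/q$ if and only if $n>\binom{s+q-1}{s}$.*

The examples in (b) are *hypergraph games*. The follower attacks a set $J$ of $s$ targets from a family $H$, and the leader guards one target $i$. There is one parameter $\theta_S$ for each $S\in\partial H$, and the follower's payoff is
$$D(\theta)_{i,J}=\begin{cases}(-1)^{|\{j\in J:\,j<i\}|}\,\theta_{J\setminus\{i\}}, & i\in J,\\ 0,& i\notin J.\end{cases} \tag{2}$$
Up to relabeling and signs, Table 1 is the case of a triangle. The next lemma shows that no linear structure hides more efficiently than these games.

**Lemma 1 (Shadow Inequality).** *Every blind map $F$ of order $k$ satisfies*
$$\dim\mathcal M_F\ \ge\ \partial_{k+1}\big(\dim R(\mathcal M_F)\big).$$

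*Proof Sketch.* Freezing one query gives a blind map of order $k-1$. Projecting away its row space gives a blind map of order $k$ with a smaller row space. These play the roles of the link and the deletion of a vertex in a hypergraph. Differentiating in the frozen query supplies one more inequality, and the three together reproduce the recursion for minimum shadows. The full proof is in Appendix B. ∎

Part (a) follows by applying the lemma to a blind map of order $s-1$. For (b), the minors of the query matrix form a blind map for (2). Applying the lemma to its projections shows that no subspace is denser than the whole. Appendix C gives the details and derives the following rate.

**Corollary 1.** *Let $h\ge1$ be an integer, and let $K^*$ be the largest $K(\mathcal L)$ over $m\times n$ structures of density at most $h$. Let $q^*$ be the largest integer $q$ with $\binom{(h+1)q-1}{q-1}<n$. Then*
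$$\min\{m/4,\ hq^*\}\ \le\ K^*\ \le\ \min\{m,\ h(q^*+1)-1\}.$$
*In particular, $K^*<h(2+\log_{h+1}n)$, and $K^*=\Theta(\min\{m,\,h(1+\log_{h+1}n)\})$ with absolute constants.*

For example, density one first forces two, three, four and five strategies at $n=4$, $11$, $36$ and $127$.

### 4.3 When All $m$ Strategies Are Needed

A hypergraph game generally has more than $s$ leader actions, so it still saves something over PURE. We now ask when nothing can be saved.

A *basket* is a vector $\alpha\in\mathbb Z_{\ge0}^m$ of item counts. For a finite family $A$ of baskets of equal size, let $\nabla A=\{\alpha+e_i:\alpha\in A,\ i\in[m]\}$. In the *basket game* on $A$, the follower picks $\alpha\in A$ and the leader adds one item $i$. The follower has an arbitrary valuation $\theta\in\mathbb R^{\nabla A}$ of the result:
$$D(\theta)_{i,\alpha}=\theta_{\alpha+e_i}.$$
Let $\mu_m(r)$ be the least value of $|\nabla A|$ over such families with $|A|=r$.

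**Theorem 2.** *Let $m,n\ge2$. The least density of an $m\times n$ structure with $K(\mathcal L)=m$ is $\min_{1\le r<n}\mu_m(r)/r$, and a basket game attains it. For every integer $q\ge1$, this value is at most $(m+q-1)/q$ if and only if $n>\binom{m+q-2}{q-1}$.*

*Proof Sketch.* If $m-1$ strategies never suffice, then $\mathcal L$ contains a polynomial family of rank-one matrices $a\,b(a)^\top$. The leading monomials of the coordinates of $b$ form a family of baskets, and the span of the matrices has dimension at least its upper shadow. Macaulay's theorem then gives the thresholds. See Appendix D. ∎

The case $q=2$ is attained by the symmetric matrices of [8]. Taking $q=m-1$, density two forces all $m$ strategies exactly when $n>\binom{2m-3}{m-2}$. This density is below that of a linear security game with at least three targets.

### 4.4 Learning from Realized Actions

The number $K(\mathcal L)$ keeps its meaning when only sampled actions are visible. Write $\|\cdot\|_\infty$ for the largest absolute entry. The *condition number* of identifying strategies $x_1,\dots,x_k$ is
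$$C=\max_{0\ne D\in\mathcal L}\frac{\|D\|_\infty}{\max_t\|x_t^\top D\|_\infty}.$$

**Theorem 3.** *Let $\mathcal L$ be any $m\times n$ structure.*

**(a)** *Consider an adaptive, randomized learner that uses fewer than $K(\mathcal L)$ distinct strategies. It may observe mixed responses or any number of realized actions. For some $V\in[0,1]^{m\times n}$ with $\bar V\in\mathcal L$, with probability at least $1/2$ its estimate satisfies*
$$mn\,\Phi(V,\tilde V)>\frac1{\sqrt{32\ln(20mn)}}.$$

**(b)** *Suppose $k$ identifying strategies have condition number $C$ and all their response probabilities are at least $\rho$. For $\epsilon,\delta\in(0,1)$, a total of $O\big(kC^2\log(kn/\delta)/(\rho\epsilon^2)\big)$ realized actions gives $\Phi(V,\tilde V)\le\epsilon/\lambda$ with probability at least $1-\delta$. In the games of Theorem 1(b), the $s$ pure strategies have $C\le4$.*

The scale in (a) is the relevant one for [1], whose Theorem 1 requires $mn\,\Phi\le\epsilon$ to turn an estimate into a commitment. Part (b) is their estimation argument applied to fewer strategies. In the extremal games, $s$ pure strategies therefore give well-conditioned recovery, while $s-1$ arbitrary strategies fail with unlimited data.

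A deterministic learner gains almost nothing by asking only for a good commitment. Fix a structure $\mathcal L$, and let $\mathcal L'$ be the space obtained by subtracting the last column of each matrix from all its columns. Consider the payoffs
$$V_{ij}=\tfrac12+D_{ij}\quad(j<n),\qquad V_{in}=\tfrac34,\qquad D\in\mathcal L',\ \|D\|_\infty\le\tfrac12 .$$
Action $n$ thus carries a known bonus. The leader earns $0$ if the follower plays $n$, and $1$ otherwise.

**Proposition 1.** *Every deterministic learner that observes at most $K(\mathcal L)-2$ mixed responses outputs, on one of these games, a commitment that is at least $1-ne^{-\lambda/4}$ below optimal against the quantal follower. On the same game it is $1$ below optimal against a perfectly rational follower.*

Both results are proved in Appendix E.

## 5 Conclusion

For linearly structured logit followers, the number of strategies to success can exceed the parameter count, and hypergraph shadows determine the largest possible excess. Our answer is exact when the number of leader actions is free, and when all leader actions are needed. For other values of $m$ it is tight up to constants.

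Three questions are left open. We do not bound the condition number of a smallest identifying set for a general structure. Our recovery lower bound does not cover constant logit distance. Our commitment lower bound does not cover randomized learners.

## A Proof of Observation 1

Let $d=\dim\mathcal L$, and let $B(x)$ be the matrix of the map $D\mapsto(x_t^\top D)_{t\le k}$ in a fixed basis of $\mathcal L$. Each row of $B(x)$ is linear in one of the vectors $x_t$.

Suppose some $d\times d$ minor $p$ of $B$ is a nonzero polynomial. It is homogeneous in each $x_t$, so it is nonzero at almost every tuple of strategies. Thus statements 1 and 2 hold. A blind map with values in $\mathcal L$ vanishes wherever $p\ne0$, so it vanishes identically, and statement 3 holds.

Otherwise $B$ has rank less than $d$ at every point, and also over the field of rational functions. Clearing denominators in a kernel vector gives a nonzero blind map with values in $\mathcal L$. All three statements then fail. ∎

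## B Proof of Lemma 1

In *colex order*, $S$ precedes $T$ if the largest element of their symmetric difference lies in $T$. Let $I_s(r)$ be the first $r$ sets of $s$ positive integers in this order. We use the following form of the Kruskal–Katona theorem [20, 21]:

> The family $I_s(r)$ has a shadow of minimum size $\partial_s(r)$. For $s\ge2$, that shadow is itself an initial segment of colex order.

Note that $\partial_s(0)=0$, and that $\partial_1(r)=1$ for $r\ge1$.

**Lemma 2 (Eckhoff–Wegner Recursion [22]).** *For $s\ge2$ and $r_0,r_1\ge0$,*
$$\partial_s(r_0+r_1)\le\partial_{s-1}(r_1)+\max\{r_1,\ \partial_s(r_0)\}.$$

*Proof.* Take a new vertex $*$ and the family $I_s(r_0)\cup\{S\cup\{*\}:S\in I_{s-1}(r_1)\}$, which has $r_0+r_1$ members. Exactly $\partial_{s-1}(r_1)$ sets in its shadow contain $*$. The others form $\partial I_s(r_0)\cup I_{s-1}(r_1)$. This is a union of two initial segments, so its size is the larger of their sizes. ∎

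*Proof of Lemma 1.* Write $\mathcal M=\mathcal M_F$, $\ell=\dim\mathcal M$ and $r=\dim R(\mathcal M)$. We use induction on $k$ and, for fixed $k$, on $r$. The case $r=0$ is trivial. If $k=0$ and $r\ge1$, then $\ell=1=\partial_1(r)$. Now let $k,r\ge1$.

*Step 1: Freeze a query.* Choose $a\in\mathbb R^m$ such that $F_1=F(a,\cdot)$ is not identically zero. Then $F_1$ is blind of order $k-1$. Put $\mathcal M_1=\mathcal M_{F_1}\subseteq\mathcal M$ and $R_1=R(\mathcal M_1)$, with dimensions $\ell_1$ and $r_1\ge1$. By induction on $k$,
$$\ell_1\ge\partial_k(r_1). \tag{3}$$

*Step 2: Project.* Let $\Pi$ be the orthogonal projector onto $R_1^\perp$. The map $F\Pi$ is blind of order $k$, and its values span $\mathcal M\Pi$. Since $R_1\subseteq R(\mathcal M)$, the row space of $\mathcal M\Pi$ has dimension $r-r_1<r$. The linear map $D\mapsto D\Pi$ annihilates $\mathcal M_1$. By induction on $r$,
$$\ell-\ell_1\ \ge\ \dim\mathcal M\Pi\ \ge\ \partial_{k+1}(r-r_1). \tag{4}$$

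*Step 3: Differentiate.* Define $E:\mathcal M\to\mathbb R^n$ by $E(D)=a^\top D$. By blindness, $E$ annihilates $\mathcal M_1$. For any $u\in\mathbb R^m$ and $x'\in(\mathbb R^m)^{k-1}$, blindness also gives
$$(a+\tau u)^\top F(a+\tau u,x')=0\quad\text{for all }\tau\in\mathbb R.$$
Differentiating at $\tau=0$ yields
$$u^\top F_1(x')=-a^\top\dot F,\qquad \dot F=\frac{d}{d\tau}F(a+\tau u,x')\Big|_{\tau=0}.$$
The matrix $\dot F$ lies in $\mathcal M$, since it is a limit of difference quotients in that finite-dimensional space. The vectors $u^\top F_1(x')$ span $R_1$, so $R_1\subseteq E(\mathcal M)$. Therefore
$$\ell-\ell_1\ \ge\ \dim E(\mathcal M)\ \ge\ r_1. \tag{5}$$

Combining (3), (4), (5) and Lemma 2 gives
$$\ell\ \ge\ \partial_k(r_1)+\max\{r_1,\ \partial_{k+1}(r-r_1)\}\ \ge\ \partial_{k+1}(r). \qquad∎$$

## C Proofs of Theorem 1 and Corollary 1

The following lemma bounds the density of all subspaces at once.

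**Lemma 3.** *Let $\mathcal M\ne0$ satisfy $\dim\mathcal M=\eta\dim R(\mathcal M)$. Suppose that $\dim\mathcal M\Pi\ge\eta\dim R(\mathcal M\Pi)$ for every orthogonal projector $\Pi$. Then $\mathcal M$ has density $\eta$.*

*Proof.* Let $\mathcal M'\subseteq\mathcal M$ be a subspace, and let $\Pi$ project onto $R(\mathcal M')^\perp$. Multiplication by $\Pi$ annihilates $\mathcal M'$, so
$$\dim\mathcal M-\dim\mathcal M'\ \ge\ \dim\mathcal M\Pi\ \ge\ \eta\big(\dim R(\mathcal M)-\dim R(\mathcal M')\big).$$
Hence $\dim\mathcal M'\le\eta\dim R(\mathcal M')$, with equality for $\mathcal M'=\mathcal M$. ∎

*Proof of Theorem 1(a).* By Observation 1, there is a nonzero blind map $F$ of order $s-1$ with values in $\mathcal L$. Its rows sum to zero, so $r=\dim R(\mathcal M_F)$ satisfies $1\le r<n$. Lemma 1 gives
$$h(\mathcal L)\ \ge\ \frac{\dim\mathcal M_F}{r}\ \ge\ \frac{\partial_s(r)}{r}\ \ge\ \eta_s(n). \qquad∎$$

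*Proof of Theorem 1(b).* Let $r$ attain the minimum defining $\eta=\eta_s(n)$. Put $H=I_s(r)$, and let $m$ be its largest vertex. Let $\mathcal M$ be the space of $m\times r$ matrices (2).

Every parameter occurs in some entry, so $\dim\mathcal M=\partial_s(r)$. For $i\in J\in H$, row $i$ of $D(e_{J\setminus\{i\}})$ is $\pm e_J$. Thus $\dim R(\mathcal M)=r$.

*At least $s$ strategies are needed.* Given $x=(x_1,\dots,x_{s-1})$, let $\theta_S(x)$ be the minor on columns $S$ of the matrix with rows $x_t$. The empty minor is $1$. Put $F(x)=D(\theta(x))$.

By Laplace expansion, entry $J$ of $u^\top F(x)$ is the minor on columns $J$ of the matrix with rows $u,x_1,\dots,x_{s-1}$. It vanishes when $u=x_t$, so $F$ is blind. Choosing the $x_t$ to be the unit vectors indexed by $S\in\partial H$ gives $\theta(x)=\pm e_S$. Hence $\mathcal M_F=\mathcal M\ne0$, and Observation 1 gives $K\ge s$.

*The pure strategies $1,\dots,s$ suffice.* Write $S\in\partial H$ as $J\setminus\{j\}$ with $j\in J\in H$. Let $i$ be the least positive integer outside $S$. Then $i\le s$ and $i\le j$. The set $S\cup\{i\}$ equals $J$ or precedes it in colex order, so it belongs to $H$. The entry $(i,S\cup\{i\})$ is therefore $\pm\theta_S$.

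*The density is $\eta$.* For any orthogonal projector $\Pi$, the map $F\Pi$ is blind and spans $\mathcal M\Pi$. Its row space has some dimension $r'\le r<n$. Lemma 1 gives $\dim\mathcal M\Pi\ge\partial_s(r')\ge\eta r'$, so Lemma 3 applies. Appending outside options and centering gives the required structure. ∎

*Proof of Theorem 1(c).* Put $z=s+q-1$. The family of all $s$-subsets of $[z]$ has shadow-to-size ratio $\binom z{s-1}/\binom zs=s/q$. This proves the "if" direction.

Now let $1\le r<\binom zs$. Then $H=I_s(r)$ is a nonempty proper family of $s$-subsets of $[z]$. Count the pairs $S\subset J$ with $S\in\partial H$ and $J\in H$. Each $J$ lies in $s$ pairs and each $S$ in at most $q$, so $sr\le q\,\partial_s(r)$. Equality would make $H$ closed under exchanging one element for another in $[z]$, and hence complete. So $\partial_s(r)/r>s/q$. ∎

This argument also shows that, for $n=\binom zs+1$, the minimizing $r$ is $\binom zs$. By the proof of (b), the complete hypergraph game on $z=s+q-1$ targets has $K=s$ and density $s/q$.

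*Proof of Corollary 1.* Write
$$b(q)=\binom{(h+1)q-1}{q-1}=\frac1{h+1}\binom{(h+1)q}{q}.$$
This function is increasing and $b(1)=1$, so $q^*\ge1$.

For the upper bound, suppose $K(\mathcal L)\ge s=h(q^*+1)$ and $h(\mathcal L)\le h$. Parts (a) and (c), with $q=q^*+1$, give $n>b(q^*+1)$. This contradicts the choice of $q^*$.

For the lower bound, first suppose $m<h$. One unrestricted payoff column has density $m$ and needs $m$ strategies. If $m\ge h$, put
$$q=\min\Big\{q^*,\ \Big\lfloor\frac{m+1}{h+1}\Big\rfloor\Big\}\ge1,\qquad s=hq.$$
The complete hypergraph game on $s+q-1\le m$ targets has $b(q)<n$ columns, density $h$ and $K=hq$. Appending zero rows changes neither its density nor, by Observation 1, its $K$. Finally, $hq\ge\min\{hq^*,m/4\}$.

The standard binomial estimates give $(h+1)^{q-1}\le b(q)\le(e(h+1))^q$. Applying them to $b(q^*)<n\le b(q^*+1)$ gives
$$\frac{\ln n}{1+\ln(h+1)}-1\ \le\ q^*\ \le\ 1+\log_{h+1}n.$$
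Together with $q^*\ge1$, this proves the remaining claims. ∎

## D Proof of Theorem 2

**Lemma 4.** *Let $b:\mathbb R^m\to\mathbb R^p$ be a nonzero homogeneous polynomial map, and let $\mathcal M=\operatorname{span}\{a\,b(a)^\top:a\in\mathbb R^m\}$. Then $\dim\mathcal M\ge\mu_m(\dim R(\mathcal M))$.*

*Proof.* For any polynomial map, the span of its values has the same dimension as the span of its coordinate polynomials. The space $R(\mathcal M)$ is spanned by the values of $b$. So $r=\dim R(\mathcal M)$ is the dimension of the span $Z$ of the polynomials $b_j$. Likewise, $\dim\mathcal M$ is the dimension of the span $Z'$ of the polynomials $a_ib_j(a)$.

Fix a monomial order. The nonzero members of $Z$ have exactly $r$ distinct leading monomials, whose exponents form a family $A$ of baskets of equal size. Every member of $\nabla A$ is the exponent of a leading monomial in $Z'$. Thus $\dim Z'\ge|\nabla A|\ge\mu_m(r)$. ∎

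Write $\eta=\min_{1\le r<n}\mu_m(r)/r$.

*Lower bound on the density.* Suppose $K(\mathcal L)=m$. For any $a\ne0$, a basis of $a^\perp$ fails to identify $\mathcal L$, by Observation 1. So $\mathcal L$ contains a nonzero matrix of the form $ab^\top$.

The linear map $b\mapsto ab^\top \bmod\mathcal L$ therefore has a nontrivial kernel for every $a$, and its entries are linear in $a$. As in Appendix A, it has a nonzero polynomial kernel vector $b(a)$. Each homogeneous component of that vector is again a kernel vector, so we may take $b$ homogeneous. The matrices $a\,b(a)^\top$ span a nonzero subspace of $\mathcal L$ whose row space has dimension less than $n$. Lemma 4 gives $h(\mathcal L)\ge\eta$.

*Attainment.* Choose $A$ with $|A|<n$ and $|\nabla A|=\eta|A|$, and let $\mathcal M$ be its basket game. Then $\dim\mathcal M=|\nabla A|$. Row $i$ of $D(e_{\alpha+e_i})$ is $e_\alpha$, so $\dim R(\mathcal M)=|A|$.

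The valuation $\theta_\beta=a^\beta$ gives the matrix $a\,b(a)^\top$, where $b_\alpha(a)=a^\alpha$. These matrices span $\mathcal M$, because distinct monomials are linearly independent. For each orthogonal projector $\Pi$, either $\Pi b=0$ or Lemma 4 applies to $\Pi b$. Lemma 3 then shows that the density is $\eta$.

Define $a(x)$ by $u^\top a(x)=\det(u,x_1,\dots,x_{m-1})$ for all $u$. This polynomial map is onto $\mathbb R^m$, and $a(x)$ is orthogonal to every $x_t$. Hence $a(x)\,b(a(x))^\top$ is a nonzero blind map of order $m-1$, and $K=m$.

*Thresholds.* There are $N=\binom{m+q-2}{q-1}$ baskets of size $q-1$. The full family has ratio $\binom{m+q-1}{q}/N=(m+q-1)/q$. It remains to show that every family $A$ with $1\le|A|<N$ has a larger ratio.

Adding copies of item $1$ to every basket changes neither $|A|$ nor $|\nabla A|$. So we may assume that the common size is some $c\ge q-1$. We use Macaulay's theorem [23]:

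> Among families of $r$ baskets of size $c$, the $r$ lexicographically largest baskets minimize $|\nabla A|$.

The $N$ largest baskets are exactly those with $\alpha_1\ge c-q+1$. After removing $c-q+1$ copies of item $1$, we may therefore assume that $A$ is a nonempty proper family of baskets of size $q-1$.

Give each pair $(\alpha,i)\in A\times[m]$ weight $\alpha_i+1$, and assign that weight to $\alpha+e_i$. Each $\alpha$ contributes $m+q-1$ in total. Each $\beta\in\nabla A$ receives at most $\sum_i\beta_i=q$. Thus $(m+q-1)|A|\le q|\nabla A|$. Equality would make $A$ closed under exchanging one item for another, and hence full. The inequality is therefore strict. ∎

## E Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3(a).* A learner that sees mixed responses can sample realized actions itself. By (1), it suffices to consider a learner that makes $k<K(\mathcal L)$ adaptive observations $x_t^\top\bar V$.

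Give $\mathcal L$ the Frobenius inner product. Draw $D\sim N(0,\tau^2I_{\mathcal L})$ with $\tau^2=1/(8\ln(20mn))$, and put $V=\frac12\mathbf 1\mathbf 1^\top+D$. Every entry of $D$ has variance at most $\tau^2$, so
$$\Pr\big[V\notin[0,1]^{m\times n}\big]\le2mn\,e^{-1/(8\tau^2)}=0.1 .$$
On transcripts that no valid game produces, extend the learner arbitrarily within the same query budget.

Fix the learner's internal randomness. Let $\mathcal N_t$ be the subspace of $\mathcal L$ annihilated by the first $t$ queries, with $\mathcal N_0=\mathcal L$. Conditionally on the first $t$ observations, the component of $D$ in $\mathcal N_t$ has law $N(0,\tau^2I_{\mathcal N_t})$. This follows by induction. The next query is determined by the past, and its answer reveals exactly the component in $\mathcal N_t\cap\mathcal N_{t+1}^\perp$. That component is independent of the one in $\mathcal N_{t+1}$.

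Since $k<K(\mathcal L)$, the space $\mathcal N_k$ contains a matrix $Q$ of unit norm. Given the transcript, $\langle D,Q\rangle\sim N(0,\tau^2)$ and the estimate $\tilde V$ is fixed. Centering a row minimizes its Euclidean norm over all shifts, so
$$mn\,\Phi(V,\tilde V)\ \ge\ \big\|D-\overline{\tilde V}\big\|_F\ \ge\ \big|\langle D,Q\rangle-\langle\overline{\tilde V},Q\rangle\big|.$$
The right side is at most $\tau/2$ with probability at most $1/\sqrt{2\pi}<0.4$. Thus, with probability above $1/2$, the game is valid and $mn\,\Phi>\tau/2=(32\ln(20mn))^{-1/2}$. Averaging over $D$ gives a fixed valid game with the stated failure probability. ∎

*Proof of Theorem 3(b).* Note that $C\ge1$, and put $\xi=\epsilon/(4C)$. Take $O(\log(kn/\delta)/(\rho\xi^2))$ samples at each strategy. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$ every empirical frequency $\hat y_j(x_t)$ is within a factor $e^{\xi}$ of $y_j(x_t)$. On this event, (1) shows that $w_t=\lambda^{-1}\overline{\ln\hat y(x_t)}$ satisfies
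$$\|w_t-x_t^\top\bar V\|_\infty\le2\xi/\lambda.$$

Choose $\tilde V\in\mathcal L$ minimizing $\max_t\|x_t^\top\tilde V-w_t\|_\infty$, which is a linear program. Since $\bar V$ is feasible, $\max_t\|x_t^\top(\tilde V-\bar V)\|_\infty\le4\xi/\lambda$. Therefore
$$\Phi(V,\tilde V)\le\|\tilde V-\bar V\|_\infty\le4C\xi/\lambda=\epsilon/\lambda .$$

In the games of Theorem 1(b), each $\theta_S$ is, up to sign, the difference of two entries in one of the first $s$ centered rows. One of these entries is the outside option. Every centered entry is at most $2\|\theta\|_\infty$ in absolute value. Hence $C\le4$. ∎

*Proof of Proposition 1.* Run the learner on the game with $D=0$, and let $\hat x$ be its output. Its queries and $\hat x$ together form fewer than $K(\mathcal L)$ strategies. So some nonzero $D\in\mathcal L'$ is annihilated by all of them. Scale $D$, changing its sign if necessary, so that $D_{ij}=\|D\|_\infty=\frac12$ for some $i$ and some $j<n$.

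On this game the learner sees the same responses and again outputs $\hat x$. At $\hat x$, action $n$ beats every other action by $1/4$. The leader earns at most $(n-1)e^{-\lambda/4}$ against the quantal follower, and $0$ against the rational one.

At the pure strategy $i$, action $j$ beats action $n$ by $1/4$. The leader earns at least $1-e^{-\lambda/4}$ against the quantal follower, and $1$ against the rational one. Subtracting gives both claims. ∎
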